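# Extension Complexity of QAPs whose Flow Graphs have Small Vertex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the quadratic assignment problem (QAP) with $m$ objects and $n\ge m$ locations, Kaibel (1997) proposed to project out the variables of all pairs of objects without flow. We investigate how small an exact linear model can become in this way, assuming that all objects keep their linear costs. For every flow graph with fixed vertex cover number $\tau\ge1$, the extension complexity of the projected polytope lies between $\Omega(m^{\tau+2})$ and $O(mn^{\tau+1})$. For $n=O(m)$ it is therefore $\Theta(n^{\tau+2})$, and enumerating the locations of a minimum vertex cover is optimal up to a factor depending only on $\tau$. This holds even for $\tau$ disjoint edges, where the polytope has dimension $O(n^2)$. The proof rests on a lifting theorem for the nonnegative rank of partially specified matrices that loses nothing in the exponent.

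## 1 Introduction

Suppose that $m$ objects have to be placed on $n\ge m$ locations, and that only the pairs of objects in the edge set $E$ of a *flow graph* $H$ interact. The symmetric QAP asks for an injective map $\varphi$ from the objects to the locations that minimizes

$$\sum_{e\in E} q_{e,\varphi(e)}+\sum_{i=1}^m c_{i,\varphi(i)},$$

where $\varphi(e)$ is the unordered pair of locations of the two objects in $e$.

Kaibel (1997) obtained smaller linear programs for $m<n$ by projecting out the variables of dummy objects. He concluded by suggesting that sparse flow graphs be treated in the same way, in the hope of much smaller models. Such variable reductions have been used computationally, for instance by Zhang, Beltran-Royo, and Constantino (2010). We ask how many inequalities the projected polytopes need if arbitrary auxiliary variables are allowed.

For complete flow graphs and $m=n$, Aurora and Tiwary (2020) proved lower bounds $2^{\Omega(n)}$, even for relaxations given by known classes of facets. If $H$ contains $t$ disjoint edges, the theorem of Rothvoß (2017) on the matching polytope yields $2^{\Omega(t)}$, which does not grow with $n$. Lower bounds with exponents that grow with a parameter are known for stable sets of given size (Gajarský, Hliněný, and Tiwary, 2018). For forests with a vertex cover of fixed size, we know of no earlier lower bound beyond the dimension, which is at most cubic.

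Related problems suggest that forests should be easy. Without injectivity, treewidth $w$ gives formulations of size $O(mn^{w+1})$ (Kolman and Koutecký, 2015). Treewidth also governs correlation polytopes in proper minor-closed classes (Aboulker et al., 2019). Moreover, the matchings with $t$ edges in $K_n$ have formulations of size $2^{O(t)}n^2\log n$ (Kaibel, Pashkovich, and Theis, 2012).

We show that for $n=O(m)$ the deciding parameter is instead the vertex cover number $\tau$. For every fixed $\tau\ge1$ the extension complexity is $\Theta(n^{\tau+2})$, whatever the graph looks like otherwise.

Section 2 defines the polytopes and proves the upper bound. Section 3 introduces the inequalities that cause the lower bound. In Section 4 we prove the lifting theorem, which reduces the lower bound to a statement about a function of boundedly many variables. That statement is proved in Section 5. Section 6 gives two consequences, one of them for matching polytopes, and Section 7 lists what remains open.

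## 2 Sparse QAP-Polytopes

Let $\mathcal M=\{1,\dots,m\}$, $\mathcal N=\{1,\dots,n\}$, and $H=(\mathcal M,E)$. An *assignment* is an injective map $\varphi:\mathcal M\to\mathcal N$. Its 0/1-vector $(x^\varphi,z^\varphi)$ is given by

$$x^\varphi_{i,j}=1\iff\varphi(i)=j,\qquad z^\varphi_{e,\{j,l\}}=1\iff\varphi(e)=\{j,l\}\quad(e\in E).$$

Let $\mathcal{SQAP}_{H,n}$ be the convex hull of these vectors. For complete $H$ this is Kaibel's polytope $\mathcal{SQAP}_{m,n}$, and in general it is a coordinate projection of that polytope. All objects keep their $x$-variables, including the isolated vertices of $H$.

The *extension complexity* $\operatorname{xc}(R)$ of a polyhedron $R$ is the least number of inequalities in a description of a polyhedron that has $R$ as an affine image.

**Theorem 1.** *For every $\tau\ge1$ there are $c>0$ and $m_0$ such that, for all $m_0\le m\le n$ and every graph $H$ on $\mathcal M$ with vertex cover number $\tau$,*

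$$c\,m^{\tau+2}\le\operatorname{xc}(\mathcal{SQAP}_{H,n})\le 3mn^{\tau+1}.$$

*Proof of the upper bound.* Fix the locations of the objects in a minimum vertex cover, in one of at most $n^\tau$ ways. On the assignments that respect this choice, $z$ is a linear function of $x$. Their convex hull is therefore a linear image of a face of the $m\times n$ assignment polytope, which is described by $mn+n$ inequalities.

For polytopes $P_i$ one has $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$ (Balas, 1998). This gives $n^\tau(mn+n+1)\le3mn^{\tau+1}$. □

The lower bound follows from Theorem 3 below. Both bounds also hold for the non-symmetric polytope: it projects onto $\mathcal{SQAP}_{H,n}$, and the proof above applies to it unchanged.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following form of the theorem of Yannakakis (1991). If the affine functions $f_i$ are nonnegative on $R$ and the points $p_j$ lie in $R$, then $(f_i(p_j))$ has nonnegative rank at most $\operatorname{xc}(R)+1$.

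## 3 A Class of Blossom Inequalities

Let $E_0\subseteq E$, and let $U$ be the set of endpoints of the edges in $E_0$. We call its elements *hubs*. Choose $P\subseteq\mathcal M\setminus U$ and $Q\subseteq\mathcal N$ with $|P|+|Q|$ odd. Give every location in $Q$ a *label* from $E_0$, and let $Q_e$ be the set of those with label $e$.

We write $x(P\times Q)$ for the sum of the $x_{i,j}$ with $i\in P$ and $j\in Q$, and $z(e\times Q_e)$ for the sum of the $z_{e,\{j,l\}}$ with $j,l\in Q_e$. The following is a labelled version of the blossom inequalities of Edmonds (1965).

**Lemma 2.** *The inequality*

$$x(P\times Q)+\sum_{e\in E_0}z(e\times Q_e)\le\frac{|P|+|Q|-1}{2}\tag{1}$$

*is valid for $\mathcal{SQAP}_{H,n}$.*

*Proof.* Call the objects in $P$ and the locations in $Q$ *marked*. Given $\varphi$, pair $i\in P$ with $\varphi(i)$ if $\varphi(i)\in Q$, and pair the two locations of $\varphi(e)$ if both lie in $Q_e$. These pairs are disjoint, because a location holds at most one object and has only one label. The left-hand side of (1) counts them. Hence the slack of (1) is

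$$\tfrac12\bigl(\text{number of unpaired marked elements}-1\bigr).\tag{2}$$

The number of unpaired marked elements is odd, so (2) is nonnegative. □

**Theorem 3.** *For every $\tau\ge1$ there are $c,\delta>0$ and $m_0$ with the following property. Let $m_0\le m\le n$, and let $H$ have vertex cover number $\tau$. If $R\supseteq\mathcal{SQAP}_{H,n}$ is a polyhedron on which no inequality* (1) *is violated by more than $\delta$, then $\operatorname{xc}(R)\ge c\,m^{\tau+2}$.*

The proof occupies the next two sections.

## 4 A Lifting Theorem

Let $\Omega$ and $\Sigma$ be finite nonempty sets. Let $\sim$ be a *compatibility* relation between them whose bipartite graph is connected.

Fix $k,d\ge1$. Let $\mathcal J$ be the cone generated by the nonnegative functions on $\Omega^k$ that depend on at most $d-1$ coordinates. It is finitely generated and hence closed. Distances to $\mathcal J$ are measured in the maximum norm.

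Consider $k$ *groups*, each consisting of $L$ *blocks*. A *selection* $J$ picks one block $J_g$ from each group $g$. By $X$ we denote a choice of some $X_b\in\Omega$ for every block $b$, and by $S$ a choice of some $S_b\in\Sigma$ for every block. Put $X_J=(X_{J_g})_g\in\Omega^k$.

**Theorem 4.** *Let $F:\Omega^k\to\mathbb R_{\ge0}$ with $F\notin\mathcal J$. There is $c>0$ such that the following holds for all $L$. If a nonnegative matrix $A$ with rows $X$ and columns $(J,S)$ satisfies*

$$A(X;J,S)=F(X_J)\quad\text{whenever } X_b\sim S_b\text{ for all blocks } b\text{ outside } J,\tag{3}$$

*then its nonnegative rank is at least $cL^d$.*

Approximating the factors of a slack matrix by functions of few coordinates is the method of Chan, Lee, Raghavendra, and Steurer (2016). It was developed further by Lee, Raghavendra, and Steurer (2015) and by Kothari, Meka, and Raghavendra (2017). In those results all entries of the matrix are prescribed, whereas (3) may prescribe only an exponentially small fraction of them. Pelleriti and Pokutta (2026) also analyse the row factors within one random column, for the spanning tree polytope.

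Throughout this section, the pairs $(X_b,S_b)$ are independent and uniform among the compatible pairs, and $J$ is uniform and independent of them. The letter $C$ denotes constants that depend neither on $L$ nor on the functions $\alpha$ below.

We use two martingale inequalities (Burkholder, 1973, Theorem 3.2 and Lemma 16.1). Let $(\mathcal F_b)$ be a finite increasing sequence of $\sigma$-algebras. For a random variable $f$ with differences $\Delta_b=\mathbb E[f|\mathcal F_b]-\mathbb E[f|\mathcal F_{b-1}]$, and for arbitrary random variables $v_b\ge0$,

$$\mathbb E\Bigl(\sum_b\Delta_b^2\Bigr)^d\le C\,\mathbb Ef^{2d},\tag{4}$$

$$\mathbb E\Bigl(\sum_b\mathbb E[v_b|\mathcal F_b]\Bigr)^d\le C\,\mathbb E\Bigl(\sum_bv_b\Bigr)^d.\tag{5}$$

Reversing the order of the indices shows that (5) also holds for decreasing sequences.

We first treat a single group with blocks $1,\dots,L$. Write $X^{b\leftarrow\omega}$ for $X$ with $X_b$ replaced by $\omega$, and similarly for several blocks. For $\alpha:\Omega^L\to\mathbb R$ define the following functions of $S$:

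$$D_0\alpha=\mathbb E[\alpha(X)\mid S],\qquad D_{(b,\omega)}\alpha=\mathbb E[\alpha(X^{b\leftarrow\omega})-\alpha(X)\mid S].$$

Here $\omega$ need not be compatible with $S_b$. The index $\lambda$ ranges over $0$ and all pairs $(b,\omega)$.

**Lemma 5.** *For every finite family of functions $\alpha_i:\Omega^L\to\mathbb R$,*

$$\mathbb E\Bigl(\sum_{i,\lambda}(D_\lambda\alpha_i)^2\Bigr)^d\le C\,\mathbb E\Bigl(\sum_i\alpha_i(X)^2\Bigr)^d.$$

*Proof.* We begin with a single function $\alpha$. As in direct sum arguments (Barak, Braverman, Chen, and Rao, 2013), we condition on a prefix of $X$ and a suffix of $S$. Put

$$f_b(\omega)=\mathbb E[\alpha(X^{b\leftarrow\omega})\mid X_{<b},S_{>b}],$$

and let $\bar f_b(\sigma)$ be the average of $f_b(\omega)$ over all $\omega\sim\sigma$.

Let $\mathcal F_b$ be generated by $(X_{\le b},S)$ and $\mathcal G_b$ by $(X,S_{>b})$. The first sequence increases and the second decreases. The differences of $\alpha(X)$ along $(\mathcal F_b)$ are $\Delta_b=f_b(X_b)-\bar f_b(S_b)$.

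Consider any function of $(X_{\le b},S_{\ge b})$. Conditioning on $\mathcal F_{b-1}$ averages it over the values of $X_b$ compatible with $S_b$. Conditioning on $\mathcal G_b$ averages it over the values of $S_b$ compatible with $X_b$. Both operations leave $(X_{<b},S_{>b})$ untouched and produce a function of the same kind.

Together they form one step of a Markov chain on the compatible pairs. This chain is irreducible by connectivity, and it stays in place with positive probability. Hence, for some $r$ and $\gamma>0$ depending only on $\sim$, all its $r$-step transition probabilities are at least $\gamma$.

Apply the two conditional expectations alternately to $\Delta_b^2$, each $r$ times, and call the result $w_b$. Then

$$w_b\ge\gamma\max_{\omega\sim\sigma}\bigl(f_b(\omega)-\bar f_b(\sigma)\bigr)^2.$$

Any two elements of $\Omega$ are joined by a path of length at most $2|\Omega|$ in the compatibility graph. Thus $(f_b(\omega)-f_b(\omega'))^2\le Cw_b$ for all $\omega,\omega'$. Since $D_{(b,\omega)}\alpha=\mathbb E[f_b(\omega)-f_b(X_b)\mid S]$, Jensen's inequality gives

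$$\sum_\lambda(D_\lambda\alpha)^2\le\mathbb E\Bigl[\alpha(X)^2+C\sum_bw_b\Bigm|S\Bigr].$$

By $2r$ applications of (5) and one of (4), we have $\mathbb E(\sum_bw_b)^d\le C\,\mathbb E\alpha(X)^{2d}$. Another use of Jensen's inequality proves the lemma for one function.

For a family, let $\alpha_\epsilon=\sum_i\epsilon_i\alpha_i$ with independent random signs. Then

$$\sum_{i,\lambda}(D_\lambda\alpha_i)^2=\mathbb E_\epsilon\sum_\lambda(D_\lambda\alpha_\epsilon)^2.$$

By Jensen's inequality and the case just proved, the left-hand side of the lemma is at most $C\,\mathbb E\,\mathbb E_\epsilon\alpha_\epsilon(X)^{2d}$. Khintchine's inequality $\mathbb E_\epsilon(\sum_i\epsilon_ia_i)^{2d}\le C(\sum_ia_i^2)^d$ finishes the proof. □

We return to $k$ groups. For a function $\alpha$ of $X$, define a function on $\Omega^k$ by

$$[\alpha]_{J,S}(y)=\mathbb E[\alpha(X^{J\leftarrow y})\mid S].$$

**Lemma 6.** *For every $\varepsilon>0$ there is $C$ such that all $\alpha\ge0$ satisfy*

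$$\Pr\bigl[\operatorname{dist}([\alpha]_{J,S},\mathcal J)>\varepsilon\bigr]\le CL^{-d}\,\mathbb E\alpha(X)^{2d}.$$

*Proof.* For $\Lambda=(\lambda_g)_g$, let $D_\Lambda$ apply $D_{\lambda_g}$ in each group $g$. Put $\Gamma(S)=\sum_\Lambda(D_\Lambda\alpha)^2$. Apply Lemma 5 to one group after the other, holding the variables of the other groups fixed. This gives $\mathbb E\Gamma^d\le C\,\mathbb E\alpha(X)^{2d}$.

Let $\eta=2^{-k}\varepsilon$. Let $B(S)$ be the set of blocks that occur in some $\Lambda$ with $|D_\Lambda\alpha(S)|>\eta$. Then $|B(S)|\le k\Gamma(S)/\eta^2$. Put $I=\{g:J_g\in B(S)\}$. We have

$$[\alpha]_{J,S}(y)=\Bigl(\bigotimes_g\bigl(D_0+D_{(J_g,y_g)}\bigr)\Bigr)\alpha\,(S).$$

Expand this product into $2^k$ terms. The terms that use $D_0$ in all groups outside $I$ add up to $\mathbb E[\alpha(X^{J_I\leftarrow y_I})\mid S]$, which is a nonnegative function of $y_I$. Each remaining term has absolute value at most $\eta$.

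Thus the distance to $\mathcal J$ is at most $\varepsilon$ unless $|I|\ge d$. Given $S$, the latter event has probability at most $(|B(S)|/L)^d$. Taking expectations proves the claim. □

The error in Lemma 6 is absolute, while we need errors relative to the size of $[\alpha]_{J,S}$. The next lemma allows us to truncate $\alpha$ at that size.

**Lemma 7.** *Let $f$ be a function on a finite product set with the uniform distribution, with $\mathbb Ef\le1$ and $0\le f\le e^h$ for some $h\ge1$. Let $W$ be a random set of coordinates that contains each coordinate with the same probability $p\le1/h$. Let $f_W$ be the conditional expectation of $f$ given the coordinates in $W$. Then, for $K>1$,*

$$\mathbb E_W\mathbb E\bigl[f_W\mathbf 1(f_W>K)\bigr]\le2/\ln K.$$

*Proof.* We may assume $\mu=\mathbb Ef>0$. Let $Y$ have density $f/\mu$. Shearer's inequality (Chung, Graham, Frankl, and Shearer, 1986) says that the average entropy of $Y_W$ is at least $p$ times the entropy of $Y$. This is the first inequality in

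$$\mathbb E_W\mathbb E[f_W\ln f_W]\le p\,\mathbb E[f\ln f]+(1-p)\mu\ln\mu\le ph\le1.$$

The claim follows because $t\ln t\ge-1$ for all $t\ge0$. □

*Proof of Theorem 4.* Since $F\ne0$, we may assume $L\ge2$. Put $\Phi=\sum_yF(y)$ and $\varepsilon=\operatorname{dist}(F,\mathcal J)/(2\Phi)$. For $\alpha\ge0$ and a column $(J,S)$, let

$$a=\max_y\,[\alpha]_{J,S}(y),\qquad \hat a=\max\{\alpha(X^{J\leftarrow y}):y\in\Omega^k,\ X_b\sim S_b\text{ for all }b\}.$$

Call $\alpha$ *bad* at $(J,S)$ if $\operatorname{dist}([\alpha]_{J,S},\mathcal J)>\varepsilon a$. In that case $0<a\le\hat a$. We claim that, for every integer $h\ge1$,

$$\Pr[\alpha\text{ is bad and }\hat a\le e^ha]\le C(h/L)^d,\tag{6}$$

with $C$ independent of $h$.

To prove (6), extend $J$ uniformly at random to a set $W$ with $L'=\lceil L/h\rceil$ blocks from each group. Each block outside $J$ lies in $W$ with probability $(L'-1)/(L-1)\le1/h$. Let $\ln K=16|\Omega|^k/\varepsilon$. For $\xi\in\Omega^W$ and $i\in\mathbb Z$ put

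$$\alpha_W(\xi)=\mathbb E[\alpha(X^{W\leftarrow\xi})\mid S],\qquad \alpha_{W,i}=2^{-i}\alpha_W\,\mathbf 1(\alpha_W\le2^iK).$$

These functions depend on $S$ only through the blocks outside $W$. Summing a geometric series gives $\sum_i\alpha_{W,i}^{2d}\le2K^{2d}$ pointwise.

Condition on $W$ and on the part of $S$ outside $W$. Then $J$ is a uniform selection from $W$, so Lemma 6 applies with $L'$ in place of $L$. A union bound over $i$ gives

$$\Pr\bigl[\operatorname{dist}([\alpha_{W,i}]_{J,S_W},\mathcal J)>\varepsilon/4\text{ for some }i\bigr]\le C(h/L)^d.\tag{7}$$

Now fix $(J,S)$ in the event of (6), and choose $i$ with $a\le2^i<2a$. For each $y$, apply Lemma 7 to $2^{-i}\alpha(X^{J\leftarrow y})$, viewed as a function of the values $X_b\sim S_b$ outside $J$. It shows that the nonnegative difference

$$2^{-i}[\alpha]_{J,S}(y)-[\alpha_{W,i}]_{J,S_W}(y)$$

has mean at most $2/\ln K$ over $W$. The sum over all $y$ therefore has mean at most $\varepsilon/8$, and it is at most $\varepsilon/4$ with probability at least $1/2$. Since $2^{-i}[\alpha]_{J,S}$ has distance more than $\varepsilon/2$ from $\mathcal J$, the event in (7) then occurs. This proves (6).

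Classifying the columns by the least $h\ge1$ with $\hat a\le e^ha$, we obtain

$$\mathbb E\bigl[(a/\hat a)\,\mathbf 1(\alpha\text{ is bad})\bigr]\le\sum_{h\ge1}e^{1-h}C(h/L)^d\le CL^{-d}.\tag{8}$$

Finally, let $A(X;J,S)=\sum_{t=1}^r\alpha_t(X)\beta_t(J,S)$ with nonnegative factors, and fix a column. By (3),

$$F=\sum_t\beta_t[\alpha_t]_{J,S},\qquad\sum_t\beta_ta_t\le\Phi,\qquad\beta_t\hat a_t\le\Phi.$$

The distance to a convex cone is subadditive and positively homogeneous, and $\operatorname{dist}([\alpha_t]_{J,S},\mathcal J)\le a_t$. Hence

$$2\varepsilon\Phi=\operatorname{dist}(F,\mathcal J)\le\varepsilon\Phi+\sum_{\alpha_t\text{ bad}}\beta_ta_t\le\varepsilon\Phi+\Phi\sum_{\alpha_t\text{ bad}}a_t/\hat a_t.$$

Averaging over the columns and using (8) gives $\varepsilon\le CrL^{-d}$. □

## 5 The Slack Matrix of the Blossom Inequalities

Let $E_0\subseteq E$ be minimal with vertex cover number $\tau$. Its degrees are at most $\tau$. Indeed, suppose we delete one edge at a vertex of larger degree. A cover of the rest with $\tau-1$ vertices must contain that vertex, and so it covers the deleted edge too. Thus $|E_0|\le\tau^2$, and the set $U$ of hubs has at most $2\tau^2$ elements. Fix $e_0\in E_0$.

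The groups are indexed by a set $G$ of size $k$. It consists of the hubs, a *sink* $s$, and further elements that we call *ordinary*. The number $k$ will depend only on $\tau$.

Let $L=\lfloor(m-|U|)/k^2\rfloor$. Form $kL$ disjoint blocks, each with $k$ objects from $\mathcal M\setminus U$ and $k$ locations. Within each block, number both the objects and the locations by $G$. Let $j_0$ be a location outside all blocks.

Put $\Omega=\{\emptyset\}\cup(G\times G\times E_0)$, and let $\Sigma$ be the set of permutations of $G$. The *state* $\emptyset$ is compatible with every $\sigma$. The state $(u,v,e)$ is compatible with $\sigma$ if $\sigma(v)=u$. This relation is connected.

*Rows.* A block in state $(u,v,e)$ marks its object $v$ and its location $u$, the latter with label $e$. A block in state $\emptyset$ marks nothing. In addition, $j_0$ is always marked, with label $e_0$. Then $|Q|=|P|+1$, so every $X$ defines an inequality (1).

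*Columns.* The assignment for $(J,S)$ follows the permutation $S_b$ inside every block $b$ outside $J$. Moreover, it sends

- object $g'$ of $J_g$ to location $g$ of $J_{g'}$, for all $g\ne g'$,
- every hub $p$ to location $p$ of $J_p$, and
- object $s$ of $J_s$ to $j_0$.

The remaining objects go to remaining locations, which is possible because $m\le n$. For this we use one fixed rule, identifying $J_g$ with a standard block for each $g$.

If $b$ lies outside $J$ and $X_b\sim S_b$, then any marked elements of $b$ are paired with each other. By (2), the slack matrix therefore satisfies (3) for some function $F:\Omega^G\to\{0,\dots,k\}$.

We need the values of $F$ only at special points. A *path* is a sequence $(v_0,\dots,v_\ell)$ of distinct elements of $G$ whose inner elements are ordinary. A family of disjoint paths defines a point $y\in\Omega^G$ as follows.

- An inner element $v_i$ has the state $(v_{i-1},v_{i+1},e_0)$.
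- If $v_\ell=s$, then $s$ has the state $(v_{\ell-1},s,e_0)$.
- If $v_0$ is a hub $p$, then $p$ has the state $(p,v_1,e)$, with $e$ as in (b) below.
- All other elements, including ordinary ends of paths, have the state $\emptyset$.

Call an element *active* if its state is not $\emptyset$. For two consecutive active elements of a path, the marked object of the first is paired with the marked location of the second. The marked object of $s$ is paired with $j_0$. Each ordinary end of a path leaves one mark of its active neighbour unpaired. So (2) gives:

(a) For one path from an ordinary element to $s$, together with $t\ge0$ paths that have ordinary ends and at least one inner element, $F(y)=t$.

(b) Let $e=\{p,q\}\in E_0$. For one path from $p$ to an ordinary element, together with one path from $q$ to $s$, $F(y)=0$.

In (b), the marked locations of the groups $p$ and $q$ hold the two hubs and are paired through $e$.

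The next proof compares linear with quadratic growth. This idea is due to Rothvoß (2017), and Göös, Jain, and Watson (2018) used it for nonnegative combinations of conjunctions.

**Lemma 8.** *Let $d=\tau+2$, and let $k$ be large enough in terms of $\tau$. Then no function $F\ge0$ with* (a) *and* (b) *lies in $\mathcal J$.*

*Proof.* Put $\ell=2\tau+3$, $\kappa=(2\ell+1)^{3\tau+3}$, and $t=2\kappa+2$. For $i\in\{1,t\}$, let $\mu_i$ be the uniform distribution on the families consisting of one path to $s$ and $i$ further paths, all with $\ell$ arcs and with only ordinary elements apart from $s$. By (a), $F=i$ on the support of $\mu_i$.

Suppose $F\in\mathcal J$. Then $F$ is a positive combination of indicator functions of *terms*. A term $\Theta$ prescribes the states of at most $\tau+1$ elements of $G$, which we call *named*. None of the terms in the combination holds at a zero of $F$. We show that each of them satisfies

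$$\mu_t(\Theta)\ge\frac{t(t-1)}{2\kappa}\,\mu_1(\Theta).\tag{9}$$

Summing over the combination then gives $t\ge t(t-1)/(2\kappa)$, contrary to the choice of $t$.

We may assume that $\Theta$ holds at some $y$ in the support of $\mu_1$. Call an arc of the two paths of $y$ *seen* if it is incident with a named active element. The maximal subpaths formed by seen arcs are the *fragments*. A fragment is *free* if it does not contain $s$.

At most $2\tau+2<\ell$ arcs are seen, so no fragment is a whole path. An end of a fragment other than $s$ cannot be both named and active. Hence, if it is named, it is an end of its path.

*There are at least two free fragments.* If there is none, deleting the path that avoids $s$ preserves $\Theta$. By (a) the result is a zero of $F$, which is impossible.

Suppose there is exactly one free fragment $T=(v,\dots,v')$. Let $T_s=(u,\dots,s)$ be the fragment containing $s$. If there is no such fragment, let $T_s=(s)$ and $u=s$. In both cases $u$ is not named. Moreover, $v$ and $v'$ are not both named.

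If $v'$ is not named, join $T$ and $T_s$ by the arc $(v',u)$ and discard everything else. This gives a single path from $v$ to $s$ in which every named element keeps its state. By (a) it is a zero of $F$, a contradiction.

If $v'$ is named, then it is not active, and $v$ is not named. The last arc of $T$ is seen, so the predecessor of $v'$ is named as well. Both elements are ordinary, and thus at most $\tau-1$ hubs are named. Since $E_0$ has vertex cover number $\tau$, some edge $\{p,q\}\in E_0$ has no named endpoint. Take the two paths $(p,T)$ and $(q,T_s)$, and discard everything else. Again every named element keeps its state. By (b) this is a zero of $F$, a contradiction.

*Proof of* (9). Let $V$ be the set of ordinary elements in fragments, so $|V|\le3\tau+3$. Each of them is named and active, or it occurs in the state of a named element. Hence every family in the support of $\mu_1$ that satisfies $\Theta$ has all of $V$ on its paths.

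Let $w$ be the number of ordinary elements of $G$. Under either distribution, a given injective placement of $V$ on the ordinary positions of the paths has probability

$$\pi=\frac1{w(w-1)\cdots(w-|V|+1)}.$$

Under $\mu_1$ there are $2\ell+1$ ordinary positions, so $\mu_1(\Theta)\le\kappa\pi$.

Under $\mu_t$, leave the fragment containing $s$, if there is one, in place. Put the free fragments on different paths among the $t$ paths that avoid $s$, each at the same positions along the path as in $y$. The number of free fragments lies between $2$ and $\tau+1\le t$. Thus there are at least $t(t-1)$ such placements, and they are disjoint events.

Each placement gives the prescribed states to all named elements in $V\cup U\cup\{s\}$. The other named elements are ordinary and are prescribed the state $\emptyset$. Given the placement, the probability that one of them lies on a path is at most

$$\frac{(\tau+1)(t+1)(\ell+1)}{w-|V|}\le\frac12,$$

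provided that $k$ is large enough. Hence $\mu_t(\Theta)\ge t(t-1)\pi/2$, which proves (9). □

*Proof of Theorem 3.* Choose $k$ as in Lemma 8. For given $\tau$, only finitely many sets $\Omega,\Sigma$ and functions $F$ can occur, up to renaming. Choose $\delta>0$ smaller than $\operatorname{dist}(F,\mathcal J)$ for all of them, so that $F+\delta\notin\mathcal J$.

The slacks of the inequalities (1), increased by $\delta$, are nonnegative on $R$. Their matrix satisfies (3) with $F+\delta$. Theorem 4 gives $\operatorname{xc}(R)+1\ge cL^{\tau+2}$, with $c>0$ depending only on $\tau$. Since $L=\lfloor(m-|U|)/k^2\rfloor$, the claim follows for large $m$. □

This also completes the proof of Theorem 1.

## 6 Two Consequences

**Corollary 9.** *Consider a family of pairs $(H,n)$ in which $n$ is bounded by a polynomial in the number $m$ of objects. The polytopes $\mathcal{SQAP}_{H,n}$ have polynomial extension complexity if and only if the vertex cover numbers of the graphs are bounded.*

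*Proof.* Sufficiency is the upper bound of Theorem 1. For necessity, note that deleting an edge of $H$ projects the polytope and lowers the vertex cover number by at most one. Thus, for each fixed $t$, all large members with vertex cover number at least $t$ have extension complexity $\Omega(m^{t+2})$. □

The method also gives a version of Rothvoß's theorem with an exact exponent. Let $G_{n,t}$ consist of a clique of size $n$ and a stable set of size $n-2t$, with all edges between the two.

**Corollary 10.** *For fixed $t\ge1$, the perfect matching polytope of $G_{n,t}$ has extension complexity $\Theta(n^{t+2})$.*

*Proof.* Let $m=n$, and let $H$ consist of $t$ disjoint edges and $n-2t$ isolated objects. Identify the clique with $\mathcal N$ and the stable set with the isolated objects. An assignment $\varphi$ gives the perfect matching formed by the edges $\{i,\varphi(i)\}$ for isolated $i$ and the edges $\varphi(e)$ for $e\in E$. This map is linear in $(x,z)$ and reaches every perfect matching. So Theorem 1 gives the upper bound.

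Edmonds' inequality for the odd set $P\cup Q$ pulls back to (1) with every $Q_e$ replaced by $Q$. Its slack is given by (2) with the labels ignored. Hence (3), (a), and (b) still hold. Lemma 8 and Theorem 4 give the lower bound. □

## 7 Conclusion

Projecting out the pairs without flow can reduce the dimension of a QAP-polytope to $O(n^2)$. For $n=O(m)$ and fixed $\tau$, however, an exact model gains only what a small vertex cover provides. A matching with $\tau$ edges needs, up to a constant factor, as many inequalities as $\tau$ objects that interact with all others.

Our constants deteriorate very quickly with $\tau$, so the bounds say nothing about instances of QAPLIB size. They also do not restrict cutting plane algorithms, which generate inequalities for the objective function at hand.

Two questions remain open. When $m$ is much smaller than $n$, the bounds of Theorem 1 differ by a factor of order $(n/m)^{\tau+1}$, and we do not know the exact order in that range. We also do not know whether semidefinite formulations can achieve an exponent below $\tau+2$.
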